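# Learning With Guarantee Without a Variance Bound: A Short Analysis of Constrained Multi-Armed Bandit Policies

Claude

*Autonomous unpublished manuscript*

**Abstract—**Cai, Liu, Chen, and Lui gave sub-linear regret and violation bounds for two constrained bandit policies, LG-V for time-varying rewards and LG-S for stochastic rewards. The known analysis of LG-V bounds the second moments of the reward estimates and then cancels them against the regularizer of a Lagrange multiplier. We show that both steps can be removed. The exploration built into LG-V gives a first-order inequality on every sample path, and two telescoping sums finish the proof. We obtain the $T^{2/3}$ regret and $T^{5/6}$ violation rates for the unchanged policy, against the best fixed feasible selection vector. The same inequality shows exactly when the stated dependence of the violation on the numbers of arms is correct, and changing one parameter restores it in all other cases. We also give a short proof for LG-S.

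**Index Terms—**Multi-armed bandit, multiple plays, long-term constraint, exponential weights, regret, violation

## 1 Introduction

A network application often has to learn which resources are profitable while maintaining a minimum level of service. A secondary user, for example, wants channels with high throughput but also needs enough of them to be free. Cai et al. [1] model such tasks as a bandit problem in which $m$ of $M$ arms are selected in each of $T$ rounds. A policy is judged by its *regret* in reward and by its *violation* of the guarantee.

Theorem 1 of [1] states that the policy LG-V has regret $O(mM\ln(M)T^{2/3})$ and violation $O(\sqrt{mM}\,T^{5/6})$. Theorem 2 bounds both quantities by $O(M\sqrt{MT\ln T})$ for LG-S. The proofs are deferred to a supplement, which we have not consulted. Our comparisons refer to the proofs published for the same two policies in [2] and [3], and to the single-play analysis in [4].

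The main work in [2] and [4] comes from a quadratic expansion of the exponential weights. It produces second moments of importance-weighted estimates. These grow with the square of the multiplier and must be absorbed by a separate regret analysis of that multiplier. We avoid the expansion. The inequality $e^z-1\le z/(1-z)$ subtracts a small amount from the selection probability in a denominator, and the exploration term of LG-V is exactly large enough to cover it.

**Contributions.** (i) We prove the bounds for LG-V from two short pathwise lemmas, using no earlier bandit result. (ii) We prove the bounds for LG-S with a better dependence on $M$. (iii) We show that Theorem 1 of [1] needs two qualifications, whatever proof is used:

- The Oracle must use a fixed selection vector, as it does in [2] and [4]. No policy has sub-linear regret against the round-by-round Oracle described in [1].
- With the parameters of [1], the violation rate $T^{5/6}$ always holds, but the factor $\sqrt{mM}$ does not hold uniformly in $m$ and $M$. We prove it in every regime where it is true, and for all $m$ and $M$ after lowering the exploration rate.

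Section 2 gives the model, and Section 3 states the policies and theorems. Section 4 contains the proofs. Section 5 compares them with earlier proofs and justifies the two qualifications. Sections 6 and 7 review related work and conclude.

## 2 Constrained Multi-Armed Bandit Model

Let $1\le m<M$, since there is nothing to decide when $m=M$. Write
$$\mathcal X=\{\boldsymbol x\in[0,1]^M:\boldsymbol 1^\intercal\boldsymbol x=m\},\qquad k=\min\{m,M-m\},\qquad L=\ln(M/m).$$

At time $t$, arm $i$ has a level-1 reward $u_i^t\in[0,1]$, a level-2 reward $v_i^t\in[0,1]$, and a compound reward $g_i^t=u_i^tv_i^t$. The vector $\boldsymbol u_t$ is independent of the past and has unknown mean $\boldsymbol u$. In the *time-varying* model, $\boldsymbol v_t$ is arbitrary and may depend on the past. In the *stochastic* model, the pairs $(\boldsymbol u_t,\boldsymbol v_t)$ are i.i.d., and we put $\boldsymbol g=\mathbb E\boldsymbol g_t$.

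A policy computes $\boldsymbol p_t\in\mathcal X$ from its past observations. Using fresh randomness, it draws a set $\mathcal I_t$ of $m$ arms that contains arm $i$ with probability $p_i^t$. It then observes the rewards of these arms.

Dependent rounding [5] produces such a set. Each of its steps preserves the sum of the coordinates, preserves the mean of each coordinate, and makes at least one more coordinate integral. We use no other property of the rounding.

The guarantee threshold is $\rho>0$. We assume that $\mathcal X_\rho=\{\boldsymbol x\in\mathcal X:\boldsymbol u^\intercal\boldsymbol x\ge\rho\}$ is nonempty, so $\rho\le m$.

### 2.1 Regret

The regret is
$$\mathrm R(T)=\max_{\boldsymbol x\in\mathcal X_\rho}\mathbb E\sum_{t=1}^T\boldsymbol g_t^\intercal(\boldsymbol x-\boldsymbol p_t).\tag{1}$$
If the $\boldsymbol v_t$ are fixed in advance, one may also choose $\boldsymbol x$ after seeing all the rewards. This adds at most $\sum_i\mathbb E|\sum_t(u_i^t-u_i)v_i^t|\le M\sqrt T$, which does not affect Theorem 1.

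For $\boldsymbol p,\boldsymbol x\in\mathcal X$, the sum $\sum_i[p_i-x_i]^+$ is at most both $\sum_ip_i$ and $\sum_i(1-x_i)$. Hence every policy satisfies
$$\mathrm R(T)\ge-kT.\tag{2}$$

### 2.2 Violation

The violation is
$$\mathrm V(T)=\mathbb E\left(\Big[\sum_{t=1}^T(\rho-\boldsymbol u^\intercal\boldsymbol p_t)\Big]^+\right).$$
The positive part is inside the expectation, which is the stronger reading of the definition in [1].

## 3 Policies and Guarantees

Both policies are taken from [1].

### 3.1 LG With Time-Varying Rewards (LG-V)

Given $0<\gamma\le1/2$ and $\eta>0$, set
$$\zeta=\frac{\gamma\eta m}{(\eta+m)M},\qquad\beta=\frac{1/m-\gamma/M}{1-\gamma}.$$
Start with $w_i^1=1$ and $\lambda_1=0$, and write $W_t=\sum_iw_i^t$. Round $t$ has four steps.

1. *Cap the weights.* If $\max_iw_i^t\ge\beta W_t$, choose $\alpha_t>0$ with $\alpha_t=\beta\sum_i\min\{w_i^t,\alpha_t\}$. Otherwise let $\alpha_t=\infty$. Put $\tilde w_i^t=\min\{w_i^t,\alpha_t\}$ and $\mathcal S_t=\{i:w_i^t\ge\alpha_t\}$.

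2. *Select the arms.* Draw $\mathcal I_t$ with
$$p_i^t=(1-\gamma)\frac{m\tilde w_i^t}{\sum_j\tilde w_j^t}+\frac{\gamma m}{M}.$$

3. *Update the weights.* Let $r_i^t=g_i^t+\lambda_tu_i^t$. Multiply $w_i^t$ by $\exp(\zeta r_i^t/p_i^t)$ for $i\in\mathcal I_t\setminus\mathcal S_t$, and leave the other weights unchanged.

4. *Update the multiplier.* With $s_t=\sum_{i\in\mathcal I_t}u_i^t$ and $y_t=\rho-s_t/(1-\gamma)$, set
$$\lambda_{t+1}=[\lambda_t+\zeta(y_t-\eta\lambda_t)]^+.\tag{3}$$

We need only two consequences of the capping. They follow from the value of $\beta$ and from $\sum_j\tilde w_j^t\le W_t$:
$$p_i^t=1\quad(i\in\mathcal S_t),\qquad p_i^t-\frac{\gamma m}{M}\ge(1-\gamma)\frac{mw_i^t}{W_t}\quad(i\notin\mathcal S_t).\tag{4}$$

### 3.2 LG With Stochastic Rewards (LG-S)

Let $N_i^t$ count the selections of arm $i$ before time $t$. For $N$ observations with sum $\sigma$, the upper confidence bound of [1] equals
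$$h(\sigma,N)=\min\left\{1,\frac{\sigma+2\sqrt{\kappa\sigma}+2\kappa}{N+1}\right\}.\tag{5}$$
Applying $h$ to each arm's observed level-1 and compound rewards gives vectors $\hat{\boldsymbol u}_t$ and $\hat{\boldsymbol g}_t$. LG-S chooses $\boldsymbol p_t$ to maximize $\hat{\boldsymbol g}_t^\intercal\boldsymbol p$ over $\boldsymbol p\in\mathcal X$ subject to $\hat{\boldsymbol u}_t^\intercal\boldsymbol p\ge\rho$. If this program is infeasible, it chooses any point of $\mathcal X$.

### 3.3 Regret and Violation Analysis

Throughout, $O(\cdot)$ hides only an absolute constant. Theorem 1 is asymptotic in $T$, meaning that it holds once $T$ exceeds a threshold depending only on $M$. Its explicit finite-horizon form is (9) below.

**Theorem 1.** *Let $c=4(e-2)$ and $1\le a\le2M$. With $\gamma=\min\{1/2,aT^{-1/3}\}$ and $\eta=c\gamma m/(1-\gamma)$, LG-V satisfies*
$$\mathrm R(T)\le O\big(mM\ln(M)\,T^{2/3}\big),\qquad\mathrm V(T)\le O\big(\sqrt{M+kma}\;T^{5/6}\big).$$
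*In particular, $\mathrm V(T)\le O(\sqrt{mM}\,T^{5/6})$ whenever $ka=O(M)$.*

**Theorem 2.** *Let $\kappa=72\ln(MT^2)$. In the stochastic model, LG-S satisfies*
$$\max\{\mathrm R(T),\mathrm V(T)\}\le10\sqrt{\kappa mMT}+1$$
*for every $T\ge1$. For $T\ge2$, this is $O(M\sqrt{MT\ln T})$.*

**Remark.** The parameters of [1] are those of Theorem 1 with
$$a=a_0=\sqrt{\frac{2(e-2)M+Mm}{mL}}.$$
This lies in $[1,2M]$ because $1/M\le L\le M$. The condition $ka_0=O(M)$ holds, for example, when $m\le\sqrt M$. Section 5.3 shows that the violation bound of [1] is false without it. The choice $a=\min\{a_0,M/k\}$ gives both bounds of [1] for all $m$ and $M$.

## 4 Proofs

### 4.1 Time-Varying Rewards

We first take any $0<\gamma\le1/2$ and $\eta>0$ with $\eta\zeta\le1$. Since $y_t\le\rho$, the update (3) gives $\lambda_{t+1}\le(1-\eta\zeta)\lambda_t+\zeta\rho$. By induction, $0\le\eta\lambda_t\le\rho\le m$. Therefore
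$$\zeta r_i^t\le\zeta\Big(1+\frac m\eta\Big)=\frac{\gamma m}{M}.\tag{6}$$

The following two lemmas hold on every sample path. Sums over $t$ run from $1$ to $T$.

**Lemma 1.** *For every $\boldsymbol x\in\mathcal X$,*
$$(1-\gamma)\sum_t\sum_{i\in\mathcal I_t}\frac{x_ir_i^t}{p_i^t}\le\sum_t\sum_{i\in\mathcal I_t}r_i^t+\frac{mL}{\zeta}.$$

*Proof.* Let $i\in\mathcal I_t\setminus\mathcal S_t$. By (4) and (6), $p_i^t-\zeta r_i^t\ge(1-\gamma)mw_i^t/W_t>0$. Using $e^z-1\le z/(1-z)$ at $z=\zeta r_i^t/p_i^t<1$, we get
$$w_i^{t+1}-w_i^t\le\frac{w_i^t\,\zeta r_i^t}{p_i^t-\zeta r_i^t}\le\frac{\zeta r_i^t}{(1-\gamma)m}\,W_t.\tag{7}$$
Consequently,
$$\frac\zeta m\sum_t\sum_{i\in\mathcal I_t\setminus\mathcal S_t}\frac{x_ir_i^t}{p_i^t}
=\sum_i\frac{x_i}m\ln w_i^{T+1}
\le\ln\frac{W_{T+1}}m
\le L+\frac{\zeta}{(1-\gamma)m}\sum_t\sum_{i\in\mathcal I_t\setminus\mathcal S_t}r_i^t.$$
The first inequality uses concavity of the logarithm and $x_i\le1$. The second uses (7), $\ln(1+z)\le z$, and $W_1=M$.

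Multiply by $(1-\gamma)m/\zeta$. The terms with $i\in\mathcal I_t\cap\mathcal S_t$ can then be added to the two sides, because $(1-\gamma)x_i\le1=p_i^t$ for these arms. ∎

**Lemma 2.** *Let $Y=[\sum_ty_t]^+$ and $H=\eta T+2/\zeta$. Then*
$$\frac{Y^2}{H}\le\sum_t\lambda_ty_t+\frac{\zeta m^2T}{1-\gamma}.$$

*Proof.* The quantity $y_t-\eta\lambda_t$ is the difference of $\rho-\eta\lambda_t$ and $s_t/(1-\gamma)$, both of which lie in $[0,m/(1-\gamma)]$. As $\gamma\le1/2$, its square is at most $2m^2/(1-\gamma)$. Thus (3) gives
$$\lambda_{t+1}\ge\lambda_t+\zeta(y_t-\eta\lambda_t),\qquad
\lambda_{t+1}^2\le\lambda_t^2+2\zeta\lambda_t(y_t-\eta\lambda_t)+\frac{2\zeta^2m^2}{1-\gamma}.$$
Summing each inequality over $t$ yields
$$Y\le\frac{\lambda_{T+1}}\zeta+\eta\sum_t\lambda_t,\qquad
\frac{\lambda_{T+1}^2}{2\zeta}+\eta\sum_t\lambda_t^2\le\sum_t\lambda_ty_t+\frac{\zeta m^2T}{1-\gamma}.$$
By Cauchy–Schwarz, the first shows that $Y^2$ is at most $H$ times the left side of the second. ∎

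*Proof of Theorem 1.* Let $\boldsymbol x$ attain the maximum in (1). Since $\lambda_t$ and $\boldsymbol p_t$ are determined by the past, taking expectations in Lemma 1 gives
$$(1-\gamma)\,\mathbb E\sum_t(\boldsymbol g_t^\intercal\boldsymbol x+\lambda_t\boldsymbol u^\intercal\boldsymbol x)\le\mathbb E\sum_t(\boldsymbol g_t^\intercal\boldsymbol p_t+\lambda_ts_t)+\frac{mL}\zeta.$$
Here $\boldsymbol g_t^\intercal\boldsymbol x\le m$ and $(1-\gamma)\boldsymbol u^\intercal\boldsymbol x-s_t\ge(1-\gamma)y_t$. By Lemma 2,
$$\mathrm R(T)+\frac{1-\gamma}{H}\,\mathbb E[Y^2]\le F,\qquad\text{where }F=\frac{mL}\zeta+\gamma mT+\zeta m^2T.\tag{8}$$

For the violation, write
$$\rho-\boldsymbol u^\intercal\boldsymbol p_t=(1-\gamma)y_t+\gamma\rho+(s_t-\boldsymbol u^\intercal\boldsymbol p_t).$$
The last terms are martingale differences bounded by $m$, so their sum has expected absolute value at most $m\sqrt T$. By (2) and (8), $(1-\gamma)\mathbb EY\le\sqrt{H(F+kT)}$. Hence
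$$\mathrm R(T)\le F,\qquad\mathrm V(T)\le\sqrt{H(F+kT)}+\gamma mT+m\sqrt T.\tag{9}$$

It remains to insert the parameters. As $T\to\infty$ with $M$ fixed, we have $\eta\sim camT^{-1/3}$ and $\zeta\sim ca^2(m/M)T^{-2/3}$, uniformly in $m$ and $a$. So $\eta\zeta\le1$ eventually, and
$$F\sim\Big(\frac{ML}{ca^2}+am\Big)T^{2/3},\qquad H\sim\Big(cam+\frac{2M}{ca^2m}\Big)T^{2/3}.$$
Since $1\le a\le2M$, we get $F=O(mM\ln(M)T^{2/3})$. The violation bound in (9) is asymptotic to $\sqrt{kHT}$, which is $O(\sqrt{kma+M}\,T^{5/6})$ because $k\le m$. ∎

### 4.2 Stochastic Rewards

We use a standard form of Bernstein's inequality [6]. If $\sigma$ is a sum of independent $[0,1]$-valued variables and $\nu=\mathbb E\sigma$, then
$$\Pr(|\sigma-\nu|\ge d)\le2\exp\big(-d^2/(2\nu+d)\big)\qquad(d>0).$$

*Proof of Theorem 2.* If $|\sqrt\sigma-\sqrt\nu|>\sqrt\kappa$, then $|\sigma-\nu|\ge d:=\max\{\kappa,\sqrt{\kappa\nu}\}$. Since $3d^2\ge\kappa(2\nu+d)$, this has probability at most $2e^{-\kappa/3}$.

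We may generate each arm's successive observations in advance as an i.i.d. sequence [7, Sec. 4.6]. Counting level-1 and compound rewards separately gives $2M$ sequences. Let $\mathcal E$ be the event that, for each sequence and each $N<T$, the sum $\sigma$ of the first $N$ terms satisfies $|\sqrt\sigma-\sqrt{N\mu}|\le\sqrt\kappa$, where $\mu$ is the mean of one term. Then $\Pr(\mathcal E^c)\le4MTe^{-\kappa/3}\le1/(mT)$.

The numerator in (5) is $(\sqrt\sigma+\sqrt\kappa)^2+\kappa$. On $\mathcal E$, it lies between $N\mu+\kappa$ and $N\mu+4\sqrt{\kappa N}+5\kappa$. As $\kappa\ge1$, putting $z=\sqrt{\kappa/(N+1)}$ gives
$$0\le h(\sigma,N)-\mu\le\min\{1,4z+5z^2\}\le5z.$$

On $\mathcal E$, the maximizer $\boldsymbol x$ in (1) is therefore feasible for the program of LG-S. It follows that $\hat{\boldsymbol u}_t^\intercal\boldsymbol p_t\ge\rho$ and $\hat{\boldsymbol g}_t^\intercal\boldsymbol p_t\ge\boldsymbol g^\intercal\boldsymbol x$. So both $[\rho-\boldsymbol u^\intercal\boldsymbol p_t]^+$ and $\boldsymbol g^\intercal(\boldsymbol x-\boldsymbol p_t)$ are at most $5\sum_ip_i^t\sqrt{\kappa/(N_i^t+1)}$. Off $\mathcal E$, both are at most $m$. Thus
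$$\max\{\mathrm R(T),\mathrm V(T)\}\le1+5\sqrt\kappa\;\mathbb E\sum_t\sum_{i\in\mathcal I_t}\frac1{\sqrt{N_i^t+1}}\le1+10\sqrt\kappa\;\mathbb E\sum_i\sqrt{N_i^{T+1}}.$$
The counts $N_i^{T+1}$ add up to $mT$, so the last sum is at most $\sqrt{mMT}$. ∎

## 5 Discussions

Nothing in this section is needed for the proofs above.

### 5.1 Comparison With the Earlier Proofs

The proof for LG-V removes three parts of the argument in [2].

1. *The quadratic expansion and the second moments of the reward estimates.* Inequality (7) replaces both.
2. *The absorption of those moments by the regularizer.* No error term in $\sum_t\lambda_t^2$ arises, so (9) needs no lower bound on $\eta$ in terms of $\gamma$.
3. *The regret analysis of the multiplier.* Lemma 2 needs no auxiliary convex losses, no comparison multiplier, and no optimization over that multiplier.

The shorter argument also gives a smaller bound. In our notation, the regret bound in [2] is $F+2(e-2)\zeta MT+\zeta mMT/(1-\gamma)$. The condition $\eta\zeta\le1$ is used there too, implicitly, in the induction that bounds $\lambda_t$.

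For LG-S the saving is more modest, since we keep the usual optimism argument. Completing the square in (5) replaces the empirical confidence-radius lemma of [3] and its correction for the denominator $N+1$. Working in expectation, as Theorem 2 of [1] permits, removes the use of Azuma's inequality.

### 5.2 Choice of the Oracle

The Oracle in [1, Eq. (1)] may choose a new selection vector in each round with knowledge of $\boldsymbol v_t$. No policy can compete with it.

Take $M=2$, $m=\rho=1$, and $\boldsymbol u_t=(1,1)$. Let the $\boldsymbol v_t$ be independent and uniform on $\{(1,0),(0,1)\}$. Every selection is feasible. This Oracle earns $T$, while every policy earns $T/2$ in expectation. By averaging, each policy loses at least $T/2$ on some fixed sequence.

### 5.3 Impact of the Exploration Parameter

Lemma 1 also shows that the term $kma$ in Theorem 1 is necessary.

**Proposition 1.** *Fix $m$, $M$, and $a$ as in Theorem 1. For every large $T$, there is an instance with constant rewards on which LG-V has*
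$$\mathrm V(T)\ge(1-o(1))\sqrt{kma}\;T^{5/6}.$$

*Proof.* Let $\rho=m$ and $\epsilon=\sqrt{\gamma m/k}$, which tends to $0$. Give $m$ *safe* arms the rewards $(u_i^t,v_i^t)=(1,0)$. Give the remaining *risky* arms the rewards $(1-\epsilon,1)$. Selecting all the safe arms is feasible.

Every selection contains at most $k$ risky arms, so $y_t\le k\epsilon$. Induction in (3) gives $\lambda_t\le k\epsilon/\eta$. Since $\eta\ge c\gamma m$, we have $\epsilon\lambda_t\le1/c<0.35$ and $\gamma\lambda_t\le\epsilon$. For large $T$, the value of $r_i^t$ at a risky arm therefore exceeds its value at a safe arm by
$$(1-\epsilon)(1+\lambda_t)-\lambda_t=1-\epsilon-\epsilon\lambda_t\ge\tfrac12.$$

Let $b_t\le k$ be the total mass of $\boldsymbol p_t$ on the risky arms. Choose $\boldsymbol x\in\mathcal X$ with mass $k$ on them. Lemma 1 does not require $\boldsymbol x$ to be feasible, and taking expectations in it gives
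$$\frac12\,\mathbb E\sum_t(k-b_t)\le\mathbb E\sum_t\boldsymbol r_t^\intercal(\boldsymbol x-\boldsymbol p_t)\le\frac{mL}\zeta+\gamma\,\mathbb E\sum_t\boldsymbol r_t^\intercal\boldsymbol x\le\frac{mL}\zeta+m(\gamma+\epsilon)T=o(T).$$
Finally, $\rho-\boldsymbol u^\intercal\boldsymbol p_t=\epsilon b_t$. Hence $\mathrm V(T)=(1-o(1))\epsilon kT$, and $\epsilon kT=\sqrt{kma}\,T^{5/6}$. ∎

Together with Theorem 1, this shows that the worst-case bound $O(\sqrt{mM}\,T^{5/6})$ holds with a uniform constant if and only if $ka=O(M)$. For example, if $M=2m$, then $a_0\ge\sqrt M$. The violation under the parameters of [1] then exceeds $\sqrt{mM}\,T^{5/6}$ by a factor of at least $(1-o(1))M^{1/4}/\sqrt2$.

## 6 Related Work

LG-V combines the capped, multiple-play version [9] of Exp3 [8] with the regularized Lagrangian method of Mahdavi, Yang, and Jin [4]. The closest analysis is that of Cai, Chen, Huang, and Lui [2]. From these works we retain the potential $W_t$, the treatment of capped arms, the bound on $\lambda_t$, and the aim of bounding regret plus squared violation as in (8).

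The idea that uniform exploration can pay for the curvature of the exponential is not ours. For a single play without constraints, it appears in the work of Audibert and Bubeck [10]. Neu [11] uses a related rational inequality to analyze implicit exploration. Our contribution is to observe that the step size of LG-V gives exactly (6), so that this cancellation holds pathwise with both the caps and the multiplier present.

The two sums in Lemma 2 are the standard virtual-queue argument, as used by Yu, Neely, and Wei [12]. Recent work on constrained online convex optimization [13] obtains better rates with a different algorithm under full information. It too uses a regularizer to offset a term involving squared multipliers.

For stochastic rewards, the optimistic linear program and the outline of its analysis follow Agrawal and Devanur [14] and Chen et al. [3], with the confidence radius of [15]. Concentration on the square-root scale goes back to Okamoto [16].

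## 7 Conclusion and Future Work

The guarantees of LG-V follow from a first-order bound on the growth of each weight and two telescoping sums for the multiplier. The same weight bound identifies when the violation is $O(\sqrt{mM}\,T^{5/6})$. Since both lemmas hold on every sample path, they may also be useful for high-probability bounds and for models with several guarantees.
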